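# Sharp Bounds on the Speedup of Asynchronous Newton Methods

Claude

*Autonomous unpublished manuscript*

Abstract. The local solution of $N$ nonlinear equations $F(x)=0$ with Lipschitz continuous derivative is studied on $P$ processes. An evaluation of $F$ takes time $a$, an evaluation of $F'$ takes time $b\ge a$, and nothing else is charged. Bojańczyk showed that parallelism speeds up asynchronous Newton methods by a factor of at most 4. The largest asymptotic speedup in his class is determined here for every rational cost ratio. It never exceeds $\log_3 8=1.892\ldots$, and it has this value when $a=b$. The bound is then extended to all deterministic parallel algorithms, provided that $N\ge P(\lceil b/a\rceil-1)$. Under this condition no algorithm has a better worst-case rate than Bojańczyk's method, and when the condition fails a secant method does. If the sequential algorithm is also unrestricted, the sharp bound under the same condition is $\log 8/\log(2+\sqrt2)=1.693\ldots$.

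Categories and Subject Descriptors: G.1.0 [**Numerical Analysis**]: General—*parallel algorithms*; G.1.5 [**Numerical Analysis**]: Roots of Nonlinear Equations—*iterative methods*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Newton method, asynchronous algorithms, speedup, lower bounds

## 1. *Introduction*

Suppose that a simple zero $x^*$ of a map $F:R^N\to R^N$ is to be computed from a good starting point, and that $F'$ is Lipschitz continuous. There are $P$ processes, each of which can evaluate $F$ in time $a$ or $F'$ in time $b\ge a$. We ask how much faster they can be than a single process.

Developing an algorithm of Kung [8], Bojańczyk [1] introduced the class of asynchronous Newton methods (ANM). He found an optimal method $\psi$ in this class and showed that it is at most four times faster than the best sequential ANM. We know of no later improvement of this factor. We prove the following results, all for worst-case time as the required error tends to zero.

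1. Within the class ANM the factor 4 can be replaced by $\log_3 8=1.892\ldots$, and by nothing smaller. We find the largest speedup for each rational ratio $b/a$ (Theorem 4.2).
2. If $N\ge P(\lceil b/a\rceil-1)$, no deterministic algorithm with $P$ processes has a better rate than $\psi$, whatever points it chooses and however it combines the results. For every smaller $N$ a secant method has a better rate, and that rate is optimal (Theorem 3.2).
3. If $N\ge P(\lceil b/a\rceil-1)$, the best deterministic parallel algorithm is at most $\log 8/\log(2+\sqrt2)=1.693\ldots$ times faster than the best deterministic sequential one. This constant is also sharp (Theorem 4.4).

For a scalar equation, Winograd [14] showed that the gain from parallel iteration is at most logarithmic in the number of processors. Recent bounds on the order of arbitrary methods [3, 5, 13] concern sequential evaluations, in methods without memory or for scalar equations. Chayti and Jaggi [4] obtain global rates for minimization when the Hessian is computed in the background.

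Our lower bound perturbs $F$ without changing the information already obtained. This idea is due to Brent, Winograd, and Wolfe [2] and to Nemirovski and Yudin [9]. A scalar version with summable perturbations, close to the one used here, appears in [13]. The additional work consists in handling evaluations that overlap in time, and in counting how many of them a given dimension can absorb. The sequential estimates serve as a yardstick, and we claim no priority for them.

Section 2 fixes the model. Section 3 treats optimality among all algorithms, and Section 4 compares parallel and sequential computation.

## 2. *Asynchronous Newton Methods and General Algorithms*

Norms are Euclidean, and log is the natural logarithm. Let $\mathcal F_N$ be the class of $C^1$ maps $F:R^N\to R^N$ having a simple zero $x^*$ such that

$$\|x^*\|\le \tfrac14,\qquad \|F'(x^*)^{-1}(F'(x)-F'(y))\|\le\|x-y\|\quad\text{for all }x,y. \tag{2.1}$$

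The starting point is $x_0=0$. This is a normalized form of the hypothesis in [1]. Our upper bounds use (2.1) only in the unit ball. The methods that give these bounds are unchanged when $F$ is multiplied by a nonsingular matrix, so in analyzing them we take $F'(x^*)=I$. Then

$$\|F(x)-(x-x^*)\|\le\tfrac12\|x-x^*\|^2. \tag{2.2}$$

As in [1], the unit of time is chosen so that $a\le b$ are relatively prime positive integers, and evaluations are indivisible. We call an evaluation an *$F$-query* or an *$F'$-query*. All other computation, and all communication, is free.

*Definition.* An *algorithm with $P$ processes* may at any time assign to an idle process a query of either kind at any point. At a prescribed time $T$ it outputs a point. Each decision is an arbitrary deterministic function of the time and of the results of the queries finished so far.

An algorithm is an *ANM* if its query points and output are among iterates of the form

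$$x_i=x_j-F'(x_k)^{-1}F(x_j),\qquad k=k(i)\le j=j(i)<i, \tag{2.3}$$

where $j(i)$ and $k(i)$ are nondecreasing and the two values used have been obtained by queries.

Let $\mathrm{comp}(\epsilon,P)$ be the infimum of the times $T$ for which some algorithm with $P$ processes has error at most $\epsilon$ on all of $\mathcal F_N$. Define $\mathrm{comp}_{\rm ANM}(\epsilon,P)$ in the same way for the class ANM. We write

$$L=\log\log(1/\epsilon).$$

A term $O(1)$ is bounded as $\epsilon\to0$, with $a,b,N,P$ fixed. A method needing time $L/\theta+O(1)$ has *rate* $\theta$.

For $c>0$ let $\lambda(a,c)$ be the positive root $\theta$ of

$$e^{-\theta a}+e^{-\theta c}=1.$$

It is strictly decreasing in $c$. Put

$$\lambda=\lambda(a,b),\qquad \mu=\max_{k\ge1}\frac{\log(k+1)}{ka+b}.$$

We say that $x$ has *accuracy* $q\ge1$ if $\|x-x^*\|\le2^{-q-1}$. Thus $x_0$ has accuracy 1.

LEMMA 2.1. *If $x$ and $y$ have accuracies $q$ and $q'$, then $x^+=x-F'(y)^{-1}F(x)$ has accuracy $q+\min(q,q')$.*

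PROOF. Let $e=\|x-x^*\|$ and $e'=\|y-x^*\|$. Both are at most $\frac14$. By (2.1), $\|F'(y)-I\|\le e'$. With (2.2) this gives

$$\|x^+-x^*\|\le\frac{e\,(e'+e/2)}{1-e'}\le2e\max(e,e').\qquad\square$$

LEMMA 2.2. *There is an ANM with $a+b$ processes and rate at least $\lambda$, and an ANM with one process and rate at least $\mu$.*

PROOF. The first is method $\psi$ of [1], with a simplified starting phase. At every integer time $t\ge0$ start both queries at a point $x(t)$. Here $x(t)=x_0$ for $t<b$, and

$$x(t)=x(t-a)-F'(x(t-b))^{-1}F(x(t-a)),\qquad t\ge b.$$

At most $a+b$ queries are in progress at once. By Lemma 2.1 and induction, $x(t)$ has accuracy $\max\{1,e^{\lambda(t-b)}\}$.

The second is the method of Shamanskii and Traub [11, 12], which makes $k$ steps with each value of $F'$. A cycle costs $ka+b$ and multiplies the accuracy by $k+1$. Choose the $k$ that defines $\mu$. □

## 3. *Optimal Method among All Algorithms*

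Consider a run of an algorithm with output time $T$. Number the queries $1,\dots,n-1$ in the order of their starting times $s_1\le s_2\le\cdots$. Regard the output as an additional $F$-query, with number $n$ and $s_n=T$. Let $y_i$ be the point of query $i$. Since every query lasts at least $a$,

$$i\le P(s_i/a+1)+1. \tag{3.1}$$

Among the queries finished by time $s_i$, define two indices:

- $u(i)$ is the largest index of an $F$-query.
- $v(i)$ is the largest index that remains when the last $N$ of the $F$-queries are disregarded.

The largest element of an empty set is taken to be 0. Thus query $v(i)$ is either the last finished $F'$-query or the $(N+1)$st finished $F$-query from the end.

LEMMA 3.1. *There is an absolute constant $\gamma\in(0,\frac13]$ with the following property. For every algorithm there is an $F\in\mathcal F_N$ on which its error is at least $e^{-p_n}$, where $p_0=\log4$ and, for the run on this $F$,*

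$$p_i=\max\{p_{i-1},\ p_{u(i)}+\min(p_{u(i)},p_{v(i)})\}+g_i,\qquad g_i=\log(i^4/\gamma). \tag{3.2}$$

PROOF. We construct maps $F_i$ with zeros $z_i$, beginning with $F_0(x)=x$ and $z_0=0$. Each query is answered, when it finishes, from the current map. When query $i$ starts, we replace $F_{i-1}$ by a map $F_i$ that agrees with all answers given up to and including time $s_i$. The run so constructed is therefore the run of the algorithm on $F=F_n$.

Put $\rho_i=e^{-p_i}$. Write $u=u(i)$, $v=v(i)$, and $w=\min(u,v)$. By (3.2),

$$\rho_i\le\rho_{i-1}/3,\qquad \rho_i\le\gamma\, i^{-4}\rho_u\rho_w. \tag{3.3}$$

*Choice of the zero.* Let $H_i$ be an affine hyperplane through $y_i$. If query $i$ is an $F$-query, we require that $H_i$ also contain the points of the preceding $N-1$ $F$-queries (all of them, if there are fewer). This is possible because any $N$ points of $R^N$ lie in a hyperplane.

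Obtain $z_i$ by moving $z_{i-1}$ a distance $2\rho_i$ directly away from $H_i$. Then $\operatorname{dist}(z_i,H_i)\ge2\rho_i$. By (3.3), the moves after the $j$th have total length at most $\rho_j$. Hence

$$\|z_i\|\le\tfrac14,\qquad \|z_i-y_j\|\ge\operatorname{dist}(z_i,H_j)\ge\rho_j\quad(1\le j\le i). \tag{3.4}$$

*Choice of the perturbation.* We construct a smooth real function $h$ with three properties.

(a) $h(z_i)=1$.

(b) $h$ vanishes at the points of all finished $F$-queries, and $\nabla h$ vanishes at the points of all finished $F'$-queries.

(c) $\|\nabla h\|$ on the unit ball and $\|\nabla^2h\|$ on $R^N$ are at most $C_0i^2/(\rho_u\rho_w)$, where $C_0\ge4$ is an absolute constant.

Fix a smooth $\vartheta:R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $0<d\le R$ put

$$\chi_{R,d}(x)=\vartheta\big((\|x-z_i\|-R)/d\big).$$

Then $\|\nabla\chi_{R,d}\|\le C/d$ and $\|\nabla^2\chi_{R,d}\|\le C/d^2$ for an absolute constant $C$. The gradient vanishes unless $R<\|x-z_i\|<R+d$.

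*Case 1: $u\le v$.* By (3.4), the points of all finished $F$-queries are at distance at least $\rho_u$ from $z_i$. Divide $[\rho_u/2,\rho_u]$ into $i$ intervals of length $d=\rho_u/(2i)$. Fewer than $i$ queries are finished, so the interior $(R,R+d)$ of one of these intervals contains none of their distances from $z_i$. The function $h=\chi_{R,d}$ satisfies (a)–(c).

*Case 2: $u>v$.* All $F$-queries have the same duration, so they finish in the order in which they start. Consequently every finished query with index greater than $v$ is one of the last $N$ $F$-queries up to $u$, and its point lies in $H_u$. The points with index at most $v$ are at distance at least $\rho_v$ from $z_i$.

Let $m_u$ be the affine function equal to 0 on $H_u$ and to 1 at $z_i$. Take

$$h=m_u\,\chi_{\rho_v/2,\,\rho_v/2}.$$

Properties (a) and (b) follow. By (3.4), $\|\nabla m_u\|\le1/\rho_u$. On the support of $h$ we therefore have $|m_u|\le1+\rho_v/\rho_u\le2\rho_v/\rho_u$. The product rule now gives (c).

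*The new map.* Set

$$F_i(x)=F_{i-1}(x)-h(x)\,F_{i-1}(z_i).$$

By (a), $F_i(z_i)=0$. By (b), all earlier answers are preserved.

Suppose that $\|F_{i-1}'-I\|\le\frac12$ on the unit ball. Then $\|F_{i-1}(z_i)\|\le\frac32\|z_i-z_{i-1}\|=3\rho_i$. By (c) and (3.3), the norm of $F_i'-F_{i-1}'$ on the unit ball and its Lipschitz constant on $R^N$ are both at most $3C_0\gamma/i^2$. Take $\gamma=1/(12C_0)$, so that these bounds sum to less than $\frac12$.

By induction, $\|F_i'-I\|\le\frac12$ on the unit ball and $F_i'$ has Lipschitz constant at most $\frac12$. Hence $F_n\in\mathcal F_N$, with $x^*=z_n$. By (3.4), the output $y_n$ has error at least $\rho_n$. □

THEOREM 3.2. *Let $K=\lfloor N/P\rfloor+1$, $b^*=\min(b,Ka)$, and $\lambda^*=\lambda(a,b^*)$.*

(i) *For all $N$ and $P$, $\mathrm{comp}(\epsilon,P)\ge L/\lambda^*-O(1)$.*

(ii) *If $Ka\le b$ or $P\ge a+b$, then $\mathrm{comp}(\epsilon,P)=L/\lambda^*+O(1)$.*

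(iii) *If $Ka>b$ and $P<a+b$, then $\mathrm{comp}(\epsilon,P)\ge L/\lambda'-O(1)$ for some positive $\lambda'<\lambda^*$.*

Note that $b^*=b$ if and only if

$$N\ge P(\lceil b/a\rceil-1). \tag{3.5}$$

Thus no algorithm with $P$ processes has a rate above $\lambda$ when (3.5) holds, and some algorithm does when it fails. Part (iii) shows that for $Ka>b$ the $a+b$ processes used by $\psi$ are also necessary to reach the rate $\lambda$.

PROOF. (i) Apply Lemma 3.1, and set $s_0=-b^*$. Clearly $s_{u(i)}\le s_i-a$. If $v(i)$ is an $F'$-query, then $s_{v(i)}\le s_i-b$.

If $v(i)$ is an $F$-query, it is the first of $N+1$ finished $F$-queries. Some process executed at least $\lceil(N+1)/P\rceil=K$ of these, so $s_{v(i)}\le s_i-Ka$. In every case $s_{v(i)}\le s_i-b^*$.

Put

$$M_0=p_0e^{\lambda^*b^*},\qquad M_i=M_{i-1}+g_ie^{-\lambda^*s_i}.$$

We claim that $p_i\le M_ie^{\lambda^*s_i}$. This holds for $i=0$. If it holds for smaller indices, then $p_{i-1}\le M_{i-1}e^{\lambda^*s_i}$ and

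$$p_{u(i)}+p_{v(i)}\le M_{i-1}e^{\lambda^*s_i}\big(e^{-\lambda^*a}+e^{-\lambda^*b^*}\big)=M_{i-1}e^{\lambda^*s_i}.$$

The claim now follows from (3.2).

By (3.1), $s_i$ grows at least linearly in $i$. Also $\lambda^*\ge\lambda$. Hence all $M_i$ are bounded by a constant $M$ depending only on $a,b,P$. An error of at most $\epsilon$ therefore requires $\log(1/\epsilon)\le p_n\le Me^{\lambda^*T}$.

(ii) If $Ka>b$ and $P\ge a+b$, use Lemma 2.2. Now let $Ka\le b$. We use Wolfe's secant method [15], keeping its points in general position by cyclic displacements in the manner of Polak [10]. Parallel secant methods were also studied in [6].

Choose unit vectors $d_0,\dots,d_N$ that span $R^N$ and have sum zero. By continuity there is a $\kappa\in(0,1]$ with the following property. If $\|d_j'-d_j\|\le\kappa$ for all $j$, then the linear relations among the $d_j'$ are the multiples of one relation $\sum\alpha_jd_j'=0$ with $\frac12\le\alpha_j\le2$.

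Put $C=16(N+1)/\kappa$ and

$$\delta_m=\frac1{2C}\quad(0\le m<K),\qquad \delta_m=C\delta_{m-1}\delta_{m-K}\quad(m\ge K).$$

This sequence is nonincreasing. By induction, $-\log_2(C\delta_m)\ge e^{\lambda^*a(m-K)}$.

We construct points $\xi_m$ such that

$$\|\xi_m-x^*\|\le\kappa\delta_m/2. \tag{3.6}$$

A bounded number of Newton steps gives a point that can serve as $\xi_0=\dots=\xi_{K-1}$. In round $m=0,1,\dots$, which takes time $a$, the $P$ processes evaluate $F$ at points $\xi_m+\delta_md_j$. The index $j$ advances cyclically from each query to the next, continuing from one round to the next.

Let $m\ge K$. Since $KP\ge N+1$, the last $N+1$ queries before round $m$ belong to rounds $m-K,\dots,m-1$, and they use each direction once. Let $\eta_j$ be the point that uses $d_j$, and let $t_j\in[\delta_{m-1},\delta_{m-K}]$ be its displacement length. Define

$$\xi_m=\sum_j\beta_j\eta_j,\qquad\text{where}\quad\sum_j\beta_jF(\eta_j)=0,\quad\sum_j\beta_j=1.$$

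Assume (3.6) for the earlier rounds. Then $\|\eta_j-x^*\|\le2t_j$. By (2.2), the remainder $R_j=F(\eta_j)-(\eta_j-x^*)$ has norm at most $2t_j^2$. Hence

$$\|F(\eta_j)/t_j-d_j\|\le\kappa/2+2t_j\le\kappa.$$

The $\beta_j$ are thus uniquely determined, and $\beta_j=(\alpha_j/t_j)/\sum_l(\alpha_l/t_l)$ with $\frac12\le\alpha_j\le2$. One of the $t_l$ equals $\delta_{m-1}$, so the denominator is at least $1/(2\delta_{m-1})$. Therefore

$$\|\xi_m-x^*\|=\Big\|\sum_j\beta_jR_j\Big\|\le2\delta_{m-1}\sum_j2\alpha_jt_j\le8(N+1)\delta_{m-1}\delta_{m-K}=\kappa\delta_m/2.$$

This proves (3.6). The point $\xi_m$ is available at time $ma+O(1)$, so the rate is at least $\lambda^*$.

(iii) Here $\lambda^*=\lambda$ and $Ka\ge b+1$. For the run in Lemma 3.1 and for $t\le T$, let $\pi(t)$ be the largest of $p_0$ and the $p_i$ with $s_i\le t$. Let $G(t)=\sum_{s_i\le t}g_i$. By (3.1), $G(t)=O((1+t)^2)$ for $t\ge0$. From (3.2) and the delays found in (i),

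$$\pi(t)\le\pi(t-a)+\pi(t-b)+G(t). \tag{3.7}$$

Call $t$ *slow* if no $F$-query starts in $(t-a-\frac12,\,t-a]$, or if no $F'$-query starts in $(t-b-\frac12,\,t-b]$. In the first case $a$ can be replaced in (3.7) by $a+\frac12$. In the second case $b$ can be replaced by $b+\frac12$, because $Ka\ge b+1$.

Let $W=Pb+1$. For every $t$, one of the times $t-m$ with integer $m$, $ab\le m<ab+W$, is slow. Otherwise $W$ queries of each kind would be executed within an interval of length $W+b$. This would give

$$(a+b)W\le P(W+b)\le(a+b-1)W+Pb,$$

which is false.

Each such $m$ is a sum of terms equal to $a$ or $b$, because $a$ and $b$ are relatively prime. Fix one such sum for each $m$. Apply (3.7) repeatedly along it until the term $\pi(t-m)$ appears, and apply the strengthened inequality to that term. The result has the form

$$\pi(t)\le\sum_l\pi(t-\tau_l)+(m+1)G(t),\qquad \tau_l\ge a.$$

Each ordinary application preserves $\sum_le^{-\lambda\tau_l}=1$, and the last application makes this sum smaller than 1.

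Only finitely many lists $(\tau_l)$ occur. Hence there are $\lambda'\in(0,\lambda)$ and $\omega>0$ such that $\sum_le^{-\lambda'\tau_l}\le1-\omega$ for all of them. On a fixed initial interval, $\pi$ is bounded by (3.1) and (3.2). Since $G$ grows polynomially, induction over successive intervals of length $a$ gives $\pi(t)\le M'e^{\lambda't}$ for $0\le t\le T$. The constant $M'$ is independent of the algorithm and of $T$. Taking $t=T$ completes the proof. □

The maps of Lemma 3.1 have large third derivatives. The next theorem shows that, in sufficiently high dimension, more smoothness does not raise the rate.

THEOREM 3.3. *There is a constant $C=C(a,b,P)$ with the following property. If $N\ge P(L/(a\lambda)+2)$, then every algorithm with $P$ processes that has error at most $\epsilon$ on all polynomial maps of degree at most 2 in $\mathcal F_N$ needs time at least $L/\lambda-C$.*

PROOF. We may assume $T\le L/\lambda$, so that $n\le N$ by (3.1). Modify the proof of Lemma 3.1 as follows. Let $H_i$ contain all of $y_1,\dots,y_i$. Let $u$ be the largest index of a finished query of either kind, and let $v\le u$ be the largest index of a finished $F'$-query. Take $h=m_um_v$, where $m_j$ is the affine function equal to 0 on $H_j$ and to 1 at $z_i$, and $m_0=1$.

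All finished queries have their points in $H_u$, and the finished $F'$-queries have theirs in $H_u\cap H_v$. So (a) and (b) hold. We have $\|\nabla m_j\|\le1/\rho_j$, and $|m_j|\le2/\rho_j$ on the unit ball, so (c) holds too. Every $F_i$ now has degree at most 2.

Finally, $s_u\le s_i-a$ and $s_v\le s_i-b$. The calculation in the proof of Theorem 3.2(i) therefore applies with $b$ in place of $b^*$. □

## 4. *Comparison with Sequential Methods*

We first compare the rates $\lambda$ and $\mu$.

LEMMA 4.1. *Either $(2a+b)\lambda\le\log8$, with equality only for $a=b$, or $\lambda/\mu<1.63$. Moreover, $\lambda/\mu\le1+4/\log_2(b/a)$ when $b>a$.*

PROOF. Put $x=e^{-\lambda a}$ and $y=e^{-\lambda b}=1-x$. Then $x\ge\frac12$, with equality only for $a=b$, and

$$(ka+b)\lambda=-\log(x^ky).$$

If $x\le\frac45$, then

$$8x^2y-1=(2x-1)(1+2x-4x^2)\ge0,$$

and the second factor is positive. This gives the first alternative.

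In general, take $k=\lfloor1/y\rfloor\ge2$. Then $y>1/(k+1)$ and $x\ge1-1/k$, so

$$\frac\lambda\mu\le\frac{(ka+b)\lambda}{\log(k+1)}<1+\frac{-\log(1-1/k)^k}{\log(k+1)}. \tag{4.1}$$

If $x>\frac45$, then $k\ge5$, and the right side is at most $1+5\log(5/4)/\log6<1.63$.

For the last assertion let $r=b/a$. Since $y=(1-y)^r\le e^{-ry}\le1/(ry)$, we have $k+1>1/y\ge\sqrt r$. The numerator in (4.1) is at most $\log4$, and the assertion follows. □

THEOREM 4.2. *In every dimension,*

$$\mathrm{comp}_{\rm ANM}(\epsilon,1)=L/\mu+O(1),\qquad \mathrm{comp}_{\rm ANM}(\epsilon,P)\ge L/\lambda-O(1).$$

*The second bound is uniform in $P$, and it is attained for $P\ge a+b$. The largest asymptotic speedup in the class ANM is therefore exactly $\lambda/\mu$, and*

$$\lambda/\mu\le\log_38=1.892\ldots,$$

*with equality if and only if $a=b$.*

PROOF. The upper bounds on the time are Lemma 2.2. For the lower bounds let $f(t)=t+t^2/2$. Consider the map in $\mathcal F_N$ that sends $(\zeta_1,\dots,\zeta_N)$ to $(f(\zeta_1+\frac14),\zeta_2,\dots,\zeta_N)$.

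The iterates (2.3) stay on the first axis. Their signed errors satisfy $e_0=\frac14$ and

$$e_i=\varphi(e_j,e_k),\qquad \varphi(x,y)=\frac{x(y-x/2)}{1+y}.$$

For $0<x\le y\le\frac14$, the function $\varphi$ is nondecreasing in each variable and satisfies $\frac25xy\le\varphi(x,y)<x$. Since $j(i)$ and $k(i)$ are nondecreasing and $k\le j$, induction shows that the $e_i$ are positive and nonincreasing. Thus $q_i=\log(5/(2e_i))$ is positive and nondecreasing, and

$$q_i\le q_j+q_k. \tag{4.2}$$

An iterate first formed at time $t$ uses $F$ at an iterate formed by time $t-a$, and $F'$ at one formed by time $t-b$. By (4.2) and induction, it has $q_i\le q_0e^{\lambda t}$, whatever the number of processes. This gives the parallel lower bound.

Now let $P=1$, and let $x_i$ be the output. Follow the indices $i,\ j(i),\ j(j(i)),\dots$ back to 0. This gives a chain of steps (2.3) from $x_0$ to $x_i$. The errors strictly decrease along the chain, so its steps use $F$ at distinct points.

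The points at which the chain uses $F'$ move monotonically toward $x^*$. Hence the steps that share such a point are consecutive. Divide the chain accordingly into groups of $n_1,n_2,\dots$ steps. Then

$$T\ge\sum_l(n_la+b).$$

If group $l$ starts from $x_j$, its derivative is taken at an iterate $x_k$ with $q_k\le q_j$. By (4.2), the group multiplies $q$ by at most $n_l+1\le e^{\mu(n_la+b)}$. Hence $q_i\le q_0e^{\mu T}$, which gives the sequential lower bound.

Finally, $\mu\ge(\log3)/(2a+b)$. Lemma 4.1 therefore gives $\lambda/\mu\le\log_38$, with strict inequality if $a<b$. For $a=b=1$ we have $\lambda=\log2$ and $\mu=(\log3)/3$, so equality holds. □

*Remark.* In [1] time is measured by a majorant $f_i=C_if_jf_k$ of the errors. For a small initial error this majorant is also nonincreasing and lies between two constant multiples of $f_jf_k$. The same proof thus gives the same speedup for that measure.

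Theorem 3.2 lets the parallel algorithm be arbitrary. To give the sequential algorithm the same freedom, we need one more estimate.

LEMMA 4.3. *In every dimension,*

$$\mathrm{comp}(\epsilon,1)\le\frac{(2a+b)L}{\log(2+\sqrt2)}+O(1).$$

*If $a=b$ and $N\ge4$, this holds with equality.*

PROOF. Suppose that $F(x)$ and $F'(y)$ are known, where $x$ and $y$ have accuracies $U\ge V$. Initially $x=y=x_0$. Perform the cycle

$$\begin{aligned}
x'&=x-F'(y)^{-1}F(x), &&\text{evaluate }F(x'),\\
y'&=x'-F'(y)^{-1}F(x'), &&\text{evaluate }F'(y'),\\
x''&=x'-F'(y')^{-1}F(x'), &&\text{evaluate }F(x''),
\end{aligned}$$

and continue from the pair $(x'',y')$. This method is not an ANM, since in the last step the derivative is more recent than the function value.

By Lemma 2.1, the three points have accuracies $U+V$, $U+2V$, and $2U+2V$. A cycle costs $2a+b$ and multiplies $U+\sqrt2V$ by $2+\sqrt2$. This proves the upper bound.

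Now let $a=b=1$, $P=1$, and $N\ge4$. Put $\sigma=(2+\sqrt2)^{1/3}$, so that $1.5<\sigma<1.51$. We may assume that all queries finish by time $T$, and then $n\le T+1$. By Lemma 3.1 it suffices to show that $p_n=O(\sigma^n)$.

In each maximal run of consecutive $F$-queries, *mark* those in positions $N+1,\ 2(N+1),\dots$. If $v(i)$ is an $F$-query, then the $N+1$ queries preceding $i$ are all $F$-queries, and one of them is marked. So $v(i)$ never exceeds the last index before $i$ that is marked or belongs to an $F'$-query.

After an $F$-query $i$, or for $i=0$, define the state $X_i=(U,V)=(p_i,p_l)$. Here $l\le i$ is the last index that is marked or belongs to an $F'$-query, and $l=0$ if there is none. Then $0\le V\le U$.

Cut the sequence $1,\dots,n$ into blocks as follows. First take the blocks of type D in the table below, and then divide the remaining queries into blocks of types A, B, and C. By (3.2), the state after a block is at most the vector shown, with the sum of the block's $g_j$ added to each coordinate.

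| Type | Block | Length | Bound on the new state |
|---|---|---|---|
| A | one unmarked $F$-query | 1 | $(U+V,\ V)$ |
| B | one $F'$-query, then an $F$-query | 2 | $(2U,\ U+V)$ |
| C | two or more $F'$-queries, then an $F$-query | $\ge3$ | $(2U,\ 2U)$ |
| D | $N$ $F$-queries ending in a marked one | $N$ | $(U+NV,\ U+NV)$ |

Denote these four linear maps by $A,B,C,D$. We bound their products by a polygonal norm, as is usual for joint spectral radii [7]. Let $\Phi=\max(\ell_1,\ell_2,\ell_3)$, where

$$\ell_1=U+(\sqrt2-1)V,\qquad \ell_2=\frac{U+\sqrt2V}{\sigma},\qquad \ell_3=\frac{(\sqrt2+1)U+(\sqrt2-1)V}{\sigma^2}.$$

On the cone $0\le V\le U$ we have

$$\begin{aligned}
\ell_1\circ A&=\sigma\ell_2, & \ell_2\circ A&\le\sigma\ell_2, & \ell_3\circ A&\le\sigma(\ell_1+4\ell_2)/5,\\
\ell_1\circ B&=\sigma^2\ell_3, & \ell_2\circ B&=\sigma^2\ell_1, & \ell_3\circ B&\le\sigma^2\ell_3.
\end{aligned}$$

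The equalities are identities. The inequalities are checked as follows.

- For $\ell_2\circ A$, the cases $V=0$ and $V=U$ reduce to $\sigma\ge1$ and $\sigma\ge\sqrt2$.
- The coefficients of $\sigma^{-1}\ell_3\circ A$ are $1/\sqrt2<0.71$ and $2\sqrt2-2<0.83$. Those of $(\ell_1+4\ell_2)/5$ exceed $0.72$ and $0.83$.
- The inequality for $\ell_3\circ B$ follows from $3\sqrt2+1\le\sigma^2(\sqrt2+1)$.

Next, $\Phi(1,1)=(1+\sqrt2)/\sigma<1.61$. Hence $\Phi\circ C\le3.22\,U\le\sigma^3\ell_1$. Also $\Phi\circ D\le\sigma^N\ell_2$, because the cases $V=0$ and $V=U$ reduce to $\sigma^N\ge1+\sqrt2$ and $\sigma^N\ge N+1$. Both hold for $N\ge4$.

The function $\Phi$ is monotone and subadditive. For a block consisting of the queries $i+1,\dots,i'$, we conclude that

$$\sigma^{-i'}\Phi(X_{i'})\le\sigma^{-i}\Phi(X_i)+2\sum_{j=i+1}^{i'}\sigma^{-j}g_j.$$

Since $\sum_j\sigma^{-j}g_j$ converges, $p_n\le\Phi(X_n)=O(\sigma^n)$. □

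THEOREM 4.4. *Let $N\ge P(\lceil b/a\rceil-1)$. Then*

$$\limsup_{\epsilon\to0}\frac{\mathrm{comp}_{\rm ANM}(\epsilon,1)}{\mathrm{comp}(\epsilon,P)}\le\frac\lambda\mu\le\log_38=1.892\ldots$$

*and*

$$\limsup_{\epsilon\to0}\frac{\mathrm{comp}(\epsilon,1)}{\mathrm{comp}(\epsilon,P)}\le\frac{\log8}{\log(2+\sqrt2)}=1.693\ldots.$$

*Both constants are attained when $a=b$, $P\ge2$, and $N\ge4$.*

PROOF. By Theorem 3.2(i) and (3.5), $\mathrm{comp}(\epsilon,P)\ge L/\lambda-O(1)$. The first assertion then follows from Theorem 4.2.

For the second, apply Lemma 4.1. If $(2a+b)\lambda\le\log8$, the sequential method of Lemma 4.3 gives the bound. Otherwise the sequential method of Lemma 2.2 gives a ratio below $1.63$.

For $a=b=1$ and $P\ge2$, Theorem 3.2(ii) gives the parallel rate $\log2$. The two sequential rates are $(\log3)/3$ by Theorem 4.2 and, for $N\ge4$, $\log(2+\sqrt2)/3$ by Lemma 4.3. □

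*Remark.* Some condition on the dimension is necessary. Take $P=N+1$ and $b\ge(N+1)a$. Theorem 3.2(ii) gives the optimal parallel rate $(\log2)/a$ and the optimal sequential rate $\lambda(a,(N+1)a)$. Their ratio tends to infinity with $N$.

We have not determined the exact optimal rate in case (iii) of Theorem 3.2, apart from the instance in Lemma 4.3. The results above place it between $\lambda/1.694$ and $\lambda$, and strictly below $\lambda$.

Thus, under condition (3.5), no deterministic use of $P$ processes attains twice the worst-case rate of a single process running Newton's method with a periodically refreshed derivative.
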